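# On the Collapse of the Saturation Threshold of Spectral Algorithms in Large Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

For inner product kernels on the sphere and $n\asymp d^\gamma$ samples, Lu, Zhang, Li and Lin showed that kernel gradient flow is minimax optimal, up to logarithms, for every source condition $s>0$, and that an algorithm of qualification $\tau$ saturates once $s>\tau$. They assume that the leading Taylor coefficients of the kernel are positive. We determine exactly how far these results extend, by proving matching upper and lower bounds for every kernel with nonnegative Taylor coefficients. The known picture holds if and only if the coefficients avoid two explicit patterns of zeros. For every other kernel, including $\langle x,x'\rangle^m$ with $m\ge2$, the saturation threshold collapses from $\tau$ to $0$. In particular, kernel ridge regression is polynomially suboptimal on the unit ball of its own RKHS. Gradient flow also fails for these kernels: its worst loss is exactly a factor $\ln^2d$ above an explicit smoothness $s_\Phi$, and a power of $d$ below it. The polynomial loss affects every shrinkage filter and can turn the rate $n^{-1}$ into $n^{-1/2}$, which is the worst possible. A shifted spectral cut-off is minimax optimal in all cases.

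## 1 Introduction

Given $n$ independent observations $(x_i,y_i)$, nonparametric regression seeks an estimator $\hat f$ of $f_\star(x)=\mathbb E[y\mid x]$ with small excess risk $\|\hat f-f_\star\|_{L^2}^2$. Spectral algorithms, such as kernel ridge regression (KRR) and kernel gradient flow, build $\hat f$ by applying a filter function to the kernel matrix. Their rates depend on the smoothness $s$ of $f_\star$ relative to the kernel and on the qualification $\tau$ of the filter.

In fixed dimension, with polynomial eigenvalue decay, an algorithm of qualification $\tau$ stops improving at $s=2\tau$. This is the *saturation effect* (Bauer et al., 2007; Li et al., 2023, 2024).

Lu et al. (2024a) studied kernels $\Phi(\langle x,x'\rangle)$, with $\Phi(t)=\sum_ja_jt^j$, on the sphere $\mathbb S^d$ when $n\asymp d^\gamma$. They found that saturation begins earlier, at $s=\tau$, while gradient flow attains the minimax rate for all $s$ up to a power of $\ln d$. Their theorems require $a_j>0$ for $j\le\lfloor\gamma\rfloor+3$. They present this as a simplification, and indicate that the results carry over when some coefficients vanish, as for the ReLU neural tangent kernel. This raises a question:

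> *For which inner product kernels is the saturation threshold equal to $\tau$ and gradient flow minimax optimal, and how much is lost for the others?*

We answer it for every $\Phi$ with nonnegative coefficients. The proposed extension is correct for the ReLU tangent kernel, but it already fails for $\Phi(t)=t^2$.

### 1.1 Related work

**Spectral algorithms in large dimensions.** Lu et al. (2023) and Zhang et al. (2024) obtained rates for gradient flow at $s=1$ and for KRR. Lu et al. (2024b) found the exact minimax constant. Lu et al. (2026) determined the conditional risk of analytic filters, up to constants, at every polynomial regularization scale. These general theorems on the sphere assume positive leading coefficients. Zhou et al. (2026) extended the saturation of KRR at $s>1$ to product kernels. For general approximations of the risk of spectral filters, see Cheng (2026) and Li et al. (2026). To our knowledge, the classification below is new.

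**Comparisons between filters.** Ridge regression can be arbitrarily worse than principal component regression (Dhillon et al., 2013), and polynomially worse than gradient descent (Wu et al., 2025). Kim et al. (2026) show that principal component regression dominates monotone filters in linear regression. The existence of unfavourable spectra is therefore known. Our concern is which fixed inner product kernels produce them, and the exact loss against the minimax rate.

**Self-induced regularization.** The high-degree part of a kernel acts as an additional ridge penalty (Ghorbani et al., 2021; Mei et al., 2022). In linear models, a negative ridge can compensate for such a penalty (Kobak et al., 2020; Tsigler and Bartlett, 2023). Zhao (2026) shifts gradient descent by the trace of the spectral tail divided by $n$, and separates it from ordinary shrinkage in Gaussian head–tail models. Theorem 3.2(i) uses the same shift.

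### 1.2 Our contributions

Call $\Phi$ *defective* if some $j$ satisfies
$$a_{j-2}=a_{j-1}=0<a_j\quad(j\ge2)\qquad\text{or}\qquad a_{j-4}=a_{j-2}=0<a_j\quad(j\ge4),\tag{1}$$
and *regular* otherwise.

**Theorem 1.1 (informal version of Theorem 4.2).** *For a regular kernel, gradient flow is minimax optimal for all $s$, and algorithms of qualification $\tau$ are minimax optimal for $s\le\tau$. For a defective kernel there is an explicit $s_\Phi\in(0,1]$ such that each of the following holds on an interval of $\gamma$:*

- *for any $s>0$, every algorithm of finite qualification loses a power of $d$;*
- *for any $s\ge s_\Phi$, gradient flow loses exactly a factor $\ln^2d$;*
- *for any $s<s_\Phi$, every filter with $0\le z\varphi(z)\le1$ loses a power of $d$.*

This follows from three sets of results.

1. Theorems 3.1 and 4.1 give the optimally tuned risk of gradient flow and of finite-qualification algorithms, up to constants, for all $\Phi$, $s$ and $\gamma$. The filters need not be analytic or monotone.
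2. Theorem 3.2 gives the best rate among all shrinkage filters, and exhibits a filter outside this class that is always minimax optimal.
3. Corollary 4.3 shows that the loss is at most a square root, and that the quadratic kernel attains this loss.

The table gives examples, with every method optimally tuned.

| $\Phi(t)$ | $s$ | $n$ | Minimax | Best shrinkage filter | Gradient flow | KRR |
|---|---|---|---|---|---|---|
| $t^2$ | $1$ | $d^2$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}\ln^2n$ | $n^{-3/4}$ |
| $t^2$ | $1/2$ | $d$ | $n^{-1}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $(1+t+t^4)/3$ | $1$ | $d^6$ | $n^{-2/3}$ | $n^{-2/3}$ | $n^{-2/3}\ln^2n$ | $n^{-7/12}$ |
| $(1+t+t^4)/3$ | $1/4$ | $d^3$ | $n^{-1/3}$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/4}$ |

## 2 Preliminaries

We observe $y_i=f_\star(x_i)+\epsilon_i$ for $i\le n$. The $x_i$ are uniform on $\mathbb S^d\subset\mathbb R^{d+1}$, the $\epsilon_i$ are $N(0,\sigma^2)$ with fixed $\sigma>0$, and all are independent. Write $X$ for the inputs and $Y$ for the response vector. The kernel $K$ is normalized by $K(x,x)=1$.

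### 2.1 Spectral algorithms

The matrix $G=K(X,X)/n$ has spectrum in $[0,1]$. A measurable *filter* $\varphi$ defines an estimator and a remainder function,
$$\hat f_\varphi(x)=\tfrac1nK(x,X)\varphi(G)Y,\qquad\psi(z)=1-z\varphi(z).$$
We call $\varphi$ a *shrinkage filter* if $0\le z\varphi(z)\le1$ on $[0,1]$. We consider three kinds of families, each indexed by $\lambda>0$.

- **Qualification $\tau\in[1,\infty)$.** These are shrinkage filters satisfying, uniformly in $z\in[0,1]$ and $\lambda$,
$$\varphi_\lambda(z)\asymp\frac1{z+\lambda},\qquad\psi_\lambda(z)\asymp\Big(\frac\lambda{z+\lambda}\Big)^\tau.\tag{2}$$
KRR has $\tau=1$, and $q$-fold iterated ridge regression has $\tau=q$.
- **Gradient flow**, stopped at time $1/\lambda$. Here $\psi^{\rm GF}_\lambda(z)=e^{-z/\lambda}$, and the first relation in (2) holds.
- **Spectral cut-off.** Here $\varphi^{\rm cut}_\lambda(z)=z^{-1}\mathbf 1\{|z|>\lambda\}$ for $z\in\mathbb R$.

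### 2.2 The interpolation space

Let $Y_{k,1},\dots,Y_{k,N_k}$ be an orthonormal basis of the spherical harmonics of degree $k$, and let $Z_k(x,x')=\sum_lY_{k,l}(x)Y_{k,l}(x')$. Then $Z_k(x,x)=N_k$, the sequence $N_k$ is nondecreasing, and $N_k\asymp d^k$ for fixed $k$. An inner product kernel has the expansion $K=\sum_k\mu_kZ_k$, with $\sum_k\mu_kN_k=1$.

Write $f_k$ for the degree-$k$ component of $f$. The unit ball of the interpolation space $[\mathcal H]^s$ is
$$\mathcal B_s=\Big\{f=\sum_{k:\mu_k>0}f_k\ :\ \sum_k\mu_k^{-s}\|f_k\|_{L^2}^2\le1\Big\}.$$
For $s=1$ this is the unit ball of the RKHS. The conditional and worst-case risks are
$$\mathcal E_X(\varphi,f_\star)=\mathbb E\big(\|\hat f_\varphi-f_\star\|_{L^2}^2\mid X\big),\qquad\mathcal R(\varphi)=\sup_{f_\star\in\mathcal B_s}\mathbb E\,\mathcal E_X(\varphi,f_\star).$$

### 2.3 Assumptions

The following assumption is in force throughout.

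**Assumption 1.** The numbers $s,\gamma>0$ are fixed, and $c_1d^\gamma\le n\le c_2d^\gamma$. The kernel is $K(x,x')=\Phi(\langle x,x'\rangle)$, where $\Phi(t)=\sum_{j\ge0}a_jt^j$ does not depend on $d$, $a_j\ge0$, and $\sum_ja_j=1$.

Define
$$J=\{j:a_j>0\},\qquad D=\{k\ge0:\ k+2i\in J\text{ for some integer }i\ge0\}.$$
For $k\in D$, let $j(k)$ be the least element of $J\cap\{k,k+2,\dots\}$. The *level* of $k$ is the integer
$$e_k=\frac{k+j(k)}2.$$
Thus $e_k\ge k$, with equality exactly when $k\in J$. The next two lemmas are proved in Appendix C.

**Lemma 2.1.** *If $k\notin D$, then $\mu_k=0$. For fixed $k\in D$, $\mu_k\asymp d^{-e_k}$. For every $m$, both $\sup_{k\ge m}\mu_k$ and $\sum_{k\ge m}\mu_k^2N_k$ are at most $1/N_m$.*

**Lemma 2.2.** *$\Phi$ is regular if and only if $e_k\in J$ for all $k\in D$. If $\Phi$ is defective, some $k\in D$ has $e_k\notin J$ and $e_k+1\in J$.*

For a level $e$, let $\kappa(e)=\max\{l\in D:e_l\le e\}$, and put
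$$s_\Phi=\sup_{k\in D,\ e_k\ge1}\Big(1-\frac{\kappa(e_k)}{e_k}\Big),\qquad\sup\emptyset=0.$$
We have $\kappa(e)\le e$, with equality exactly when $e\in J$. Hence $s_\Phi\in[0,1]$, and $s_\Phi>0$ if and only if $\Phi$ is defective.

**Examples.** The Gaussian kernel is regular. So is the two-layer ReLU tangent kernel, for which $J=\{0,1,2,4,6,\dots\}$.

Every kernel with $a_0=a_1=0$ is defective. This includes $t^m$ for $m\ge2$. It also includes the hidden-layer tangent kernel $t\,\mathbb E[g'(u)g'(u')]$ of a bias-free two-layer network with an even activation $g$, such as $z^2$ or $|z|$. Here $u,u'$ are standard normal with correlation $t$.

*Notation.* The dimension $d$ is sufficiently large. Constants in $\lesssim$ and $\asymp$ may depend on $\Phi,s,\gamma,\sigma,c_1,c_2$ and the filter family, but not on $d$ or $\lambda$. We write $\xi_d=\Omega_{\mathbb P}(b_d)$ if $b_d/\xi_d$ is bounded in probability.

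### 2.4 Review of the previous results

We recall the following for comparison only.

**Proposition 2.3 (Lu et al., 2024a).** *Suppose $a_j>0$ for $j\le\lfloor\gamma\rfloor+3$, and let $p=\lfloor\gamma/(s+1)\rfloor$. Up to powers of $\ln d$, the minimax rate is $d^{-\zeta}$ with $\zeta=\min\{\gamma-p,s(p+1)\}$. For targets with nondegenerate low-degree components, the conditional risk of tuned gradient flow has this order. The same holds for analytic filters with $s\le\tau$, under a side condition when $s\le1/(2\tau)$. For $\tau<s\le2\tau$, their exponent is*
$$\min\Big\{\zeta,\ \frac{\tau(\gamma-p+1)+ps}{\tau+1}\Big\}.$$

## 3 Main results

All our rates are built from three powers of $d$:
$$A_k=d^{-se_k},\qquad V_j=d^{\,j-\gamma},\qquad W_{kj}=d^{\,2e_k-j-\gamma}.$$
Here $A_k$ is the order of the largest signal energy in degree $k$, and $V_j$ is the variance of fitting degree $j$. The quantity $W_{kj}$ is the variance that leaks in from an unfitted degree $j\in J$ when $\lambda\asymp\mu_k$. Define
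$$\mathfrak M=\max_{k\in D}\min\{A_k,V_k\},\qquad\mathfrak S=\max_{k\in D}A_k\,d^{-2(\gamma-e_k)_+},$$
$$\mathfrak F_\tau=\max_{k\in D,\,j\in J}\min\big\{A_k,\ V_j,\ (A_kW_{kj}^\tau)^{1/(\tau+1)}\big\},$$
$$\mathfrak F_\infty=\max_{k\in D,\,j\in J}\min\big\{A_k,\ V_j,\ W_{kj}\ln^2d\big\}.$$
Since $A_k\le d^{-sk}$ and $W_{kj}$ is proportional to $d^{-j}$, only finitely many indices compete. For large $d$, each maximum is attained at indices independent of $d$.

### 3.1 Exact convergence rate of kernel gradient flow

**Theorem 3.1.** *We have*
$$\inf_{\lambda>0}\mathcal R(\varphi^{\rm GF}_\lambda)\asymp\mathfrak S+\mathfrak F_\infty.$$
*Moreover, there is a deterministic sequence $f_\star\in\mathcal B_s$ with $\inf_{\lambda>0}\mathcal E_X(\varphi^{\rm GF}_\lambda,f_\star)=\Omega_{\mathbb P}(\mathfrak S+\mathfrak F_\infty)$.*

The lower bound therefore holds for typical designs, even if the stopping time is chosen with knowledge of $X$ and $f_\star$.

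### 3.2 A sharp lower bound for all shrinkage filters

**Theorem 3.2.**

*(i) The minimax risk over all estimators satisfies*
$$\inf_{\hat f}\sup_{f_\star\in\mathcal B_s}\mathbb E\|\hat f-f_\star\|_{L^2}^2\asymp\mathfrak M.$$
*This order is attained, for a suitable $\lambda$, by the filter $z\mapsto\varphi^{\rm cut}_\lambda(z-\theta)$ with $\theta=n^{-1}\sum_{k:\mu_k\le\lambda}\mu_kN_k$.*

*(ii) The infimum of $\mathcal R(\varphi)$ over all shrinkage filters is of order $\mathfrak S+\mathfrak M$. This order is attained by spectral cut-off.*

## 4 Exact convergence rate of algorithms with finite qualification

**Theorem 4.1.** *For every family of qualification $\tau\in[1,\infty)$,*
$$\inf_{\lambda>0}\mathcal R(\varphi_\lambda)\asymp\mathfrak S+\mathfrak F_\tau.$$
*Moreover, there is a deterministic sequence $f_\star\in\mathcal B_s$ with $\inf_{\lambda>0}\mathcal E_X(\varphi_\lambda,f_\star)=\Omega_{\mathbb P}(\mathfrak S+\mathfrak F_\tau)$.*

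When all coefficients are positive, the pair $(k,j)=(p,p+1)$ gives the saturated exponent in Proposition 2.3.

Call a method *optimal* if its best tuned risk is of order $\mathfrak M$. Call it *polynomially suboptimal* if that risk is at least $d^c\mathfrak M$ for some $c>0$.

**Theorem 4.2 (classification).**

*(I) Let $\Phi$ be regular. Gradient flow is optimal for all $s$ and $\gamma$. A family of qualification $\tau$ is optimal for all $\gamma$ if $s\le\tau$. If $s>\tau$, it is polynomially suboptimal for some $\gamma$, unless $\Phi(t)$ is $1$ or $t$.*

*(II) Let $\Phi$ be defective. Choose a level $e\notin J$ with $e+1\in J$, and put*
$$\Gamma=\big(e-1+se,\ \ e-1+s(e+1)\big].$$

- *(a) For every $s>0$, every family of finite qualification is polynomially suboptimal for all $\gamma\in\Gamma$.*
- *(b) If $s\ge s_\Phi$, spectral cut-off is optimal for all $\gamma$. The tuned risk of gradient flow is $O(\mathfrak M\ln^2d)$ for all $\gamma$, and has exactly this order for $\gamma\in\Gamma$.*
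- *(c) If $s<s_\Phi$, all shrinkage filters are polynomially suboptimal on a nonempty open interval of $\gamma$.*

**Corollary 4.3 (largest possible loss).** *For all $\Phi$, $s$ and $\gamma$, gradient flow and every family of finite qualification have tuned risk $O(\sqrt{\mathfrak M})$. For $\Phi(t)=t^2$, $s\le1/2$ and $\gamma=2s$, we have $\mathfrak M\asymp n^{-1}$, while every shrinkage filter has risk $\gtrsim n^{-1/2}$.*

Three mechanisms explain these results.

**Collapse of the threshold.** To fit level $e$, take $\lambda=rd^{-e}$ with $r\le1$. Degree $e+1\in J$ then leaks variance $d^{e-1}/(nr^2)$. If $e\in J$, variance $d^e/n$ is incurred anyway, so $r=d^{-1/2}$ costs nothing. This reduces the squared bias by $d^{-\tau}$, and the required reduction is at most $d^{-s}$. If $e\notin J$, only $O(d^{e-1})$ coefficients need fitting, and any $r\to0$ increases the order of the variance.

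**The logarithmic loss.** Gradient flow reduces the squared bias by about $e^{-2/r}$. It therefore needs $1/r\asymp\ln d$, which multiplies the leaked variance by $\ln^2d$.

**The shrinkage barrier.** Estimating degree $k$ is worthwhile once $\gamma>k+se_k$. However, $\mu_k$ stays below the self-induced ridge, of order $1/n$, until $\gamma=e_k$. Between these values the data contain a signal that no shrinkage filter recovers.

## 5 Conclusion

The threshold $s=\tau$ and the optimality of gradient flow extend exactly to the kernels that avoid (1). For every other kernel, finite qualification is insufficient at every smoothness, and gradient flow loses at least $\ln^2d$ on an interval of $\gamma$. Below $s_\Phi$, attaining the minimax rate for all $\gamma$ requires leaving the class of shrinkage filters.

Our results concern rates, a fixed function $\Phi$, and the uniform design. The lower bounds for filters allow tuning that depends on the design and the target. We have not treated tuning that depends on the realized noise.

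## Appendix A. Proof of Theorem 4.2 and Corollary 4.3

We first compare the four rates, using only their definitions.

**Lemma A.1.**

1. *$\mathfrak M=\max_{k\in D,j\in J}\min\{A_k,V_j,W_{kj}\}$, and $\mathfrak M\le d^{-\min\{s,\gamma\}}$.*
2. *$\mathfrak M\le\mathfrak F_\infty\le\mathfrak M\ln^2d$, $\ \mathfrak M\le\mathfrak F_\tau\le\sqrt{\mathfrak M}$, and $\mathfrak S\le\sqrt{\mathfrak M}$.*
3. *The $k$-th term of $\mathfrak S$ is at most $\mathfrak M$ if $j(k)\le\gamma$ or if $s\ge s_\Phi$.*

*Proof.* **Part 1.** For $j=j(k)$ we have $W_{kj}=V_k\le V_j$, so the maximum is at least $\mathfrak M$. Conversely, fix $(k,j)$ and put $l=2e_k-j$.

- If $j\le e_k$, then $\min\{A_k,V_j\}\le\min\{A_j,V_j\}\le\mathfrak M$.
- If $l\le k$, then $\min\{A_k,W_{kj}\}\le\min\{A_k,V_k\}\le\mathfrak M$.
- Otherwise $0\le l<j$ and $l\equiv j\pmod2$. Hence $l\in D$ and $e_l\le(l+j)/2=e_k$, so $\min\{A_k,W_{kj}\}\le\min\{A_l,V_l\}\le\mathfrak M$.

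The upper bound on $\mathfrak M$ follows from $V_0=d^{-\gamma}$ and $A_k\le d^{-s}$ for $k\ge1$.

**Part 2.** The bounds on $\mathfrak F_\infty$ and $\mathfrak F_\tau$ follow from part 1, using $A_k\le1$ and $\tau\ge1$.

For $\mathfrak S$, let $j=j(k)$, so that $e_k\le j\le2e_k$. If $A_j\le\mathfrak M$, then $A_k\le\sqrt{A_j}\le\sqrt{\mathfrak M}$. Otherwise $V_j\le\mathfrak M$, and $d^{-2(\gamma-e_k)_+}\le d^{e_k-\gamma}\le V_j\le\mathfrak M$.

**Part 3.** If $j(k)\le\gamma$, then $2(\gamma-e_k)\ge\gamma-k\ge0$. The term is then at most $\min\{A_k,V_k\}$.

If $s\ge s_\Phi$, let $l=\kappa(e_k)$, so that $se_k\ge e_k-l$. The term is at most $A_k\le A_l$. It is also at most $d^{-(e_k-l)-(\gamma-e_k)}=V_l$. ∎

We now apply Theorems 3.1, 3.2 and 4.1, which are proved in Appendix B.

*Proof of Theorem 4.2(I).* Since $s_\Phi=0$, we have $\mathfrak S\le\mathfrak M$. A pair $(k,j)$ can contribute more than $\mathfrak M$ to $\mathfrak F_\tau$ or $\mathfrak F_\infty$ only if $A_k>\mathfrak M$ and $V_j>\mathfrak M$. Consider such a pair, and let $e=e_k\in J$.

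Since $A_e=A_k$, the definition of $\mathfrak M$ gives $V_e\le\mathfrak M$ and $A_j\le\mathfrak M$. In particular $j>e$, and
$$W_{kj}=V_e\,d^{-(j-e)}\le\mathfrak M\,d^{-(j-e)}.$$
Hence $\mathfrak F_\infty=\mathfrak M$. If $s\le\tau$, then
$$A_kW_{kj}^\tau\le d^{-se-\tau(j-e)}\mathfrak M^\tau\le A_j\mathfrak M^\tau\le\mathfrak M^{\tau+1},$$
so $\mathfrak F_\tau=\mathfrak M$.

Now let $s>\tau$. The only regular monomials are $1$ and $t$, so we may choose consecutive elements $p<q$ of $J$. Put $\gamma=p+sq$. Every $l\in D$ satisfies either $e_l\ge q$ or $l\le e_l\le p$, and therefore $\mathfrak M\le d^{-sq}$. For the pair $(p,q)$, the three entries in $\mathfrak F_\tau$ are $d^{-sq}$ times
$$d^{s(q-p)},\qquad d^{q-p},\qquad d^{(s-\tau)(q-p)/(\tau+1)}.$$
All three exponents are positive. ∎

*Proof of Theorem 4.2(II).* Let $e=e_k$ and $j=e+1$. Write $\gamma\in\Gamma$ as $\gamma=e-1+\zeta$, with $se<\zeta\le s(e+1)$. Every $l\in D$ satisfies either $e_l\ge e+1$ or $l\le\kappa(e)\le e-1$. Thus $\mathfrak M\le d^{-\zeta}$. On the other hand,
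$$A_k=d^{-se},\qquad V_j=d^{2-\zeta},\qquad W_{kj}=d^{-\zeta}.$$
It follows that
$$\mathfrak F_\tau\ge\mathfrak M\,d^{\min\{2,\,(\zeta-se)/(\tau+1)\}},\qquad\mathfrak F_\infty\ge\mathfrak M\ln^2d.$$
This proves (a). Together with parts 2 and 3 of Lemma A.1, it proves (b).

For (c), choose a level $e'$ with $\kappa(e')+se'<e'$. For $\gamma\in(\kappa(e')+se',\,e']$,
$$\mathfrak S\ge d^{-se'},\qquad\mathfrak M\le\max\{d^{\kappa(e')-\gamma},\,d^{-s(e'+1)}\}.$$
The ratio $\mathfrak S/\mathfrak M$ is at least a positive power of $d$. ∎

*Proof of Corollary 4.3.* The upper bound follows from Lemma A.1. For $\Phi(t)=t^2$ we have $D=\{0,2\}$, $e_0=1$ and $e_2=2$. At $\gamma=2s\le1$, this gives $\mathfrak M=d^{-2s}$ and $\mathfrak S=d^{-s}$. ∎

## Appendix B. Proof of Theorems 3.1, 3.2 and 4.1

### B.1 Bias–variance decomposition

Put $v_f=f(X)/\sqrt n$, and let $U_k\in\mathbb R^{n\times N_k}$ have columns $v_{Y_{k,l}}$. Then
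$$G=\sum_k\mu_kU_kU_k^\top,\qquad\|U_k\|_{\rm HS}^2=N_k,$$
and the matrix $H_k=U_kU_k^\top-(N_k/n)I$ has zero diagonal.

Define $L:\mathbb R^n\to L^2$ by $L\alpha=n^{-1/2}\sum_i\alpha_iK(x_i,\cdot)$. The degree-$k$ coefficient vector of $L\alpha$ is $\mu_kU_k^\top\alpha$. Since $\hat f_\varphi=L\varphi(G)Y/\sqrt n$,
$$\mathcal E_X(\varphi,f_\star)=\|L\varphi(G)v_{f_\star}-f_\star\|^2+\mathrm{Var}(\varphi),$$
$$\mathrm{Var}(\varphi)=\frac{\sigma^2}n\|L\varphi(G)\|_{\rm HS}^2=\frac{\sigma^2}n\sum_k\mu_k^2\|\varphi(G)U_k\|_{\rm HS}^2.$$
For a unit-norm harmonic $f$ of degree $k$, separating diagonal and off-diagonal terms gives
$$\mathbb E\,v_f^\top Gv_f=\frac1n+\frac{n-1}n\mu_k\le\mu_k+\frac1n.\tag{3}$$

### B.2 Variance term

**Lemma B.1.** *Fix $j\in D$, and suppose $\varphi_\lambda(z)\gtrsim(z+\lambda)^{-1}$. Then, simultaneously for all $\lambda>0$,*
$$\mathrm{Var}(\varphi_\lambda)\ge\Omega_{\mathbb P}(1)\,\frac{N_j}n\Big(\frac{\mu_j}{\mu_j+\lambda+1/n}\Big)^2.$$

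*Proof.* The functional $h\mapsto\operatorname{tr}(U_j^\top h(G)U_j)/N_j$ is integration against a probability measure that does not depend on $\lambda$. By (3) and Markov's inequality, its mean $\bar z$ is $O_{\mathbb P}(\mu_j+1/n)$. Jensen's inequality for $(z+\lambda)^{-2}$ gives
$$\|\varphi_\lambda(G)U_j\|_{\rm HS}^2\gtrsim N_j(\bar z+\lambda)^{-2}.\qquad∎$$

### B.3 Bias term

**Lemma B.2.** *Fix $k\in D$ and a unit-norm harmonic $f$ of degree $k$. Put $b(\varphi)=\|L\varphi(G)v_f-f\|$.*

*(a) If $j(k)>\gamma$, the infimum of $b(\varphi)$ over all shrinkage filters is $\Omega_{\mathbb P}\big(1/(1+n\mu_k)\big)$.*

*(b) Suppose $e_k\le\gamma$. For every $\eta>0$ there is $M\ge1$ such that, with probability at least $1-\eta$,*
$$b(\varphi)\ge\frac{g(M\mu_k)}{2M}$$
*for every shrinkage filter $\varphi$ and every positive, convex, nonincreasing $g$ on $[0,\infty)$ with $\psi\ge g$ on $[0,1]$.*

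*Proof.* Write $v=v_f$ and $\mu=\mu_k$. By (9) below, $\|f\|_{L^4}$ is bounded, so $\|v\|^2\to1$ in probability.

Since $G\succeq\mu vv^\top$, the vector $v$ lies in the range of $G$, and $\mu v^\top G^+v\le1$, where $G^+$ is the pseudoinverse. Taking the inner product with $f$ gives
$$b(\varphi)\ge1-\mu v^\top\varphi(G)v=\big(1-\mu v^\top G^+v\big)+\mu v^\top G^+\psi(G)v.\tag{4}$$
Both summands are nonnegative for a shrinkage filter.

(a) Let $j=j(k)>\gamma$. Lemma C.1(ii) gives $\|H_j\|=o_{\mathbb P}(N_j/n)$, and $\mu_jN_j\asymp1$. Thus there is $c>0$ such that $\mu_jU_jU_j^\top\succeq(2c/n)I$ with probability tending to one.

If $k\ne j$, this implies $G\succeq\mu vv^\top+(c/n)I$. If $k=j$, the same inequality holds with probability tending to one, because $\mu\|v\|^2=o_{\mathbb P}(1/n)$. The first summand of (4) is then at least $c/(c+n\mu\|v\|^2)$.

(b) The function $g(z)/z$ is convex and nonincreasing on $(0,\infty)$. By Jensen's inequality, the second summand of (4) is at least
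$$\mu\|v\|^2\,\frac{g(\bar z)}{\bar z},\qquad\bar z=\frac{v^\top Gv}{\|v\|^2}.$$
Since $\mu\gtrsim1/n$, (3) shows that $\|v\|^2\ge1/2$ and $\bar z\le M\mu$ with probability at least $1-\eta$, for $M$ large enough. ∎

### B.4 An upper bound without analyticity

For $\lambda>0$, define
$$\mathcal K=\{k:\mu_k>\lambda\},\qquad\nu=\sum_{k\notin\mathcal K}\mu_kN_k,\qquad\mathcal V(\lambda)=\frac1n\sum_kN_k\min\{1,\mu_k/\lambda\}^2.$$

**Proposition B.3.** *Fix $B,C,\varepsilon>0$. Suppose $\lambda\ge d^{-C}$ and $\mathcal V(\lambda)\le d^{-\varepsilon}$. Let $\theta$ satisfy $\delta:=|\nu/n-\theta|\le\lambda$. Suppose that, for $z\in[-\theta,1-\theta]$,*
$$(|z|+\lambda)|\varphi(z)|\le C,\qquad(|z|+\lambda)|\psi(z)|\le C\lambda.\tag{5}$$
*Let $h_k$ be the supremum of $z|\psi(z)|$ over $z\ge\mu_k/2$ in this interval. Then*
$$\mathcal R\big(\varphi(\cdot-\theta)\big)\lesssim\mathcal V(\lambda)+\sup_{k\notin\mathcal K}\mu_k^s+\max_{k\in\mathcal K}\mu_k^{s-2}(h_k+\delta)^2+d^{-B},\tag{6}$$
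*with a constant that may also depend on $B,C,\varepsilon$.*

*Proof.* Put $N=\sum_{k\in\mathcal K}N_k$ and $Q=\sum_{k\notin\mathcal K}\mu_k^2N_k$, so that
$$\mathcal V:=\mathcal V(\lambda)=\frac{N+Q/\lambda^2}n.$$
Since $N\le nd^{-\varepsilon}$, every $k\in\mathcal K$ is less than $\gamma$.

Let $U=(U_k)_{k\in\mathcal K}$, and let $\Lambda$ be the corresponding diagonal matrix of eigenvalues. Let $K'$ and $L'$ be the parts of $K$ and $L$ with degrees outside $\mathcal K$. Then $\|L'\|_{\rm HS}^2=Q$ and
$$\tilde G:=G-\theta I=U\Lambda U^\top+(\nu/n-\theta)I+\Delta,\qquad\Delta=\sum_{k\notin\mathcal K}\mu_kH_k.$$

**Step 1: a good event.** For a large fixed $m$, let $\mathcal G$ be the event on which

- Lemma C.1(i) holds;
- Lemma C.1(ii) holds for all $\gamma\le k<m$;
- $\|\sum_{k\ge m}\mu_kH_k\|_{\rm HS}\le\lambda$.

The last norm has second moment at most $\sum_{k\ge m}\mu_k^2N_k\le1/N_m$. We can therefore choose $m$ so that $1/N_m\le\lambda^2$ and $\mathbb P(\mathcal G^c)\lesssim d^{-B-2C}$.

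On $\mathcal G$ we have
$$\|\Delta\|+\|L'\|\lesssim\lambda.\tag{7}$$
To see this, take $k\notin\mathcal K$, so that $\mu_k\le\lambda$. If $k<\gamma$, then $\|H_k\|$ and $\|U_k\|$ are at most $2$. If $\gamma\le k<m$, then $\mu_k^2N_k/n\le\lambda^2d^{-\varepsilon}$, which gives
$$\mu_k\|H_k\|\le\lambda,\qquad\mu_k^2\|U_k\|^2\le\mu_k^2\big(N_k/n+\|H_k\|\big)\le2\lambda^2.$$
The degrees $k\ge m$ together contribute at most $\lambda$ to each norm in (7).

The event $\mathcal G$ is invariant under simultaneous rotations of the inputs, so it is independent of each individual $x_i$. Hence
$$\mathbb E\big[\|v_{f_\star}\|^2\mathbf 1_{\mathcal G^c}\big]=\|f_\star\|^2\,\mathbb P(\mathcal G^c).$$
Also $\|f_\star\|\le1$, and $\|L\varphi(\tilde G)\|_{\rm HS}\le C/\lambda$ for every design. Thus $\mathcal G^c$ contributes $O(d^{-B})$ to the risk. From now on we work on $\mathcal G$.

**Step 2: the variance and the unfitted degrees.** By (7) and $U^\top U\succeq I/2$,
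$$\|L\alpha\|\le\sqrt2\,\|U\Lambda U^\top\alpha\|+\|L'\alpha\|\lesssim\|(|\tilde G|+\lambda)\alpha\|\qquad(\alpha\in\mathbb R^n).\tag{8}$$
In particular $\|L\varphi(\tilde G)\|\lesssim1$. The operator $(L-L')\varphi(\tilde G)$ is an orthogonal projection of $L\varphi(\tilde G)$ and has rank at most $N$. Therefore
$$\|L\varphi(\tilde G)\|_{\rm HS}^2\lesssim N+Q/\lambda^2,$$
and the variance is $O(\mathcal V)$.

If $f'$ is the part of $f_\star$ with degrees outside $\mathcal K$, its expected squared bias on $\mathcal G$ is $O(\|f'\|^2)=O(\sup_{k\notin\mathcal K}\mu_k^s)$.

**Step 3: the fitted degrees.** Let $f$ be a unit-norm harmonic of degree $k\in\mathcal K$, with coefficient vector $u\in\mathbb R^N$. Put
$$\mu=\mu_k,\qquad v=v_f=Uu,\qquad w=U(U^\top U)^{-1}u,\qquad\xi=(\nu/n-\theta)w+\Delta w.$$
Then $\|w\|\le\sqrt2$ and $\|v-w\|\le\sqrt2\,\|(U^\top U-I)u\|$. Since $U^\top w=u$,
$$Lw=\mu f+L'w,\qquad\tilde Gw=\mu v+\xi.$$
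These identities give
$$\mu\big(L\varphi(\tilde G)v-f\big)=L'w-L\varphi(\tilde G)\xi-L\psi(\tilde G)w.$$

We use three unconditional moment bounds:
$$\mathbb E\|(U^\top U-I)u\|^2\le\frac Nn,\qquad\mathbb E\|L'v\|^2=\frac Qn,\qquad\mathbb E\|\Delta v\|^2\le\frac Qn.$$
The first holds because $U^\top Uu$ is an average of $n$ independent vectors with mean $u$ and second moment $N$. For the other two, note that
$$L'v=\frac1n\sum_if(x_i)K'(x_i,\cdot),\qquad(\Delta v)_i=n^{-3/2}\sum_{l\ne i}K'(x_i,x_l)f(x_l).$$
The cross terms vanish because $\mathbb E_{x'}[K'(x,x')f(x')]=0$. The remaining terms are computed from $\mathbb E_x[K'(x,x')^2]=Q$.

Write $\|\cdot\|_*=(\mathbb E[\|\cdot\|^2\mathbf 1_{\mathcal G}])^{1/2}$. The moment bounds and (7) give
$$\|v-w\|_*\lesssim\sqrt{\mathcal V},\qquad\|L'w\|_*\lesssim\lambda\sqrt{\mathcal V},\qquad\|\xi\|_*\lesssim\delta+\lambda\sqrt{\mathcal V}.$$

It remains to bound $L\psi(\tilde G)w$. Considering $z\ge\mu/2$ and $z<\mu/2$ separately, and using $\mu>\lambda$, we obtain
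$$(|z|+\lambda)|\psi(z)|\le3h_k+\frac{2C\lambda}\mu\,|z-\mu|.$$
Since $(\tilde G-\mu)w=\mu(v-w)+\xi$, inequality (8) yields
$$\|L\psi(\tilde G)w\|_*\lesssim h_k+\delta+\lambda\sqrt{\mathcal V}.$$
Combining the three terms and dividing by $\mu$,
$$\|L\varphi(\tilde G)v-f\|_*\lesssim\sqrt{\mathcal V}+(h_k+\delta)/\mu.$$
The degree-$k$ component of $f_\star$ has squared norm at most $\mu_k^s\le1$, and $|\mathcal K|\le\gamma+1$. Summing over $k\in\mathcal K$ proves (6). ∎

### B.5 Final proof of Theorems 3.1, 3.2 and 4.1

**The minimax lower bound.** This is the standard Assouad argument. Fix $k\in D$, and consider
$$f_\omega=\beta\sum_l\omega_lY_{k,l},\qquad\omega\in\{\pm1\}^{N_k},\qquad\beta^2=\min\Big\{\frac{\mu_k^s}{N_k},\frac{\sigma^2}{4n}\Big\}.$$
These functions lie in $\mathcal B_s$. If two sign vectors differ in one coordinate, the corresponding laws have Kullback–Leibler divergence $2n\beta^2/\sigma^2\le1/2$, and hence total variation distance at most $1/2$. Under the uniform prior on $\omega$, each coordinate contributes at least $\beta^2/4$ to the risk of any estimator. The minimax risk is therefore at least $N_k\beta^2/4\gtrsim\min\{A_k,V_k\}$.

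**The lower bound for shrinkage filters.** Take $f_\star=\mu_k^{s/2}f$, with $f$ a unit-norm harmonic of degree $k$. If $j(k)>\gamma$, Lemma B.2(a) shows that the conditional risk is $\Omega_{\mathbb P}$ of the $k$-th term of $\mathfrak S$, simultaneously for all shrinkage filters. The other terms of $\mathfrak S$ are at most $\mathfrak M$, by Lemma A.1. This proves the lower bound in Theorem 3.2(ii).

**The lower bounds in Theorems 3.1 and 4.1.** Since $\mathfrak M\le\mathfrak F_\tau,\mathfrak F_\infty$, it remains to treat the term of a fixed pair $(k,j)\in D\times J$. Use the same $f_\star$.

If $e_k>\gamma$, Lemma B.2(a) gives risk $\Omega_{\mathbb P}(A_k)$, which suffices. Assume then that $e_k\le\gamma$. Work on an event of probability arbitrarily close to one on which Lemma B.1, for degrees $j$ and $k$, and Lemma B.2 hold with fixed constants. Set
$$r=\frac{\max\{\lambda,1/n\}}{\mu_k},\qquad\chi(r)=\begin{cases}\min\{1,r\}^{2\tau}&\text{for qualification }\tau,\\ e^{-2M/r}&\text{for gradient flow.}\end{cases}$$
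We claim that, for all $\lambda>0$,
$$\mathcal E_X(\varphi_\lambda,f_\star)\gtrsim A_k\chi(r)+\min\{V_j,\ W_{kj}/r^2\}.$$
The second term comes from Lemma B.1. For $\lambda\ge1/n$, the first comes from Lemma B.2(b), with $g(z)=c(\lambda/(z+\lambda))^\tau$ or $g(z)=e^{-z/\lambda}$.

For $\lambda<1/n$, we have $r\asymp d^{e_k-\gamma}$. Since $\chi(r)\le r^2$, it suffices to show that the risk is $\gtrsim A_kr^2$. If $j(k)>\gamma$, this is Lemma B.2(a). If $j(k)\le\gamma$, Lemma B.1 for degree $k$ gives variance $\gtrsim V_k\ge d^{2e_k-2\gamma}\asymp r^2$. The claim follows.

For qualification $\tau$, the weighted arithmetic–geometric mean inequality gives
$$A_k\chi(r)+W_{kj}/r^2\ge\min\big\{A_k,\ (A_kW_{kj}^\tau)^{1/(\tau+1)}\big\}.$$

For gradient flow, write $A_k=d^bW_{kj}$. If $b\le0$, considering $r\ge1$ and $r<1$ shows that the same sum is at least $e^{-2M}A_k$. If $b>0$, there are two cases:

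- If $2M/r\le(b/2)\ln d$, then $A_k\chi(r)\ge d^{b/2}W_{kj}$.
- Otherwise, $W_{kj}/r^2\ge(b/4M)^2\,W_{kj}\ln^2d$.

In all cases the sum is $\gtrsim\min\{A_k,W_{kj}\ln^2d\}$.

Choosing the indices of the largest term proves the $\Omega_{\mathbb P}$ statements. The lower bounds in expectation follow from them.

**The upper bounds.** We treat the three families together. Each satisfies (5). Define a target rate $F$ and numbers $r_k$ as follows, where $C_0$ is a large constant and $c_0$ is a small one.

| Family | $F$ | $r_k$ |
|---|---|---|
| Qualification $\tau$ | $\mathfrak F_\tau$ | $(F/A_k)^{1/(2\tau)}$ |
| Gradient flow | $\mathfrak F_\infty$ | $1/(C_0\ln d)$ |
| Cut-off, shifted or not | $\mathfrak M$ | $c_0$ |

Let $\mathcal I=\{k\in D:A_k>F\}$, a finite set. Lemma 2.1 gives $\sup_{k\notin\mathcal I}\mu_k^s\lesssim F$. If $\mathcal I$ is empty, letting $\lambda\to\infty$ gives the zero estimator, whose risk is $O(F)$. Otherwise put
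$$\lambda_0=\min_{k\in\mathcal I}r_kd^{-e_k},$$
and let $k_0$ attain the minimum.

*The variance at $\lambda_0$.* Since $A_{k_0}>F$, the definition of $F$ implies, for every $j\in J$,
$$\min\{V_j,\ d^{-j-\gamma}/\lambda_0^2\}=\min\{V_j,\ W_{k_0j}/r_{k_0}^2\}\lesssim F.$$
For the cut-off, this uses part 1 of Lemma A.1.

For fixed $k\in D$, we have $N_k\lesssim d^{j(k)}$ and $\mu_k^2N_k\asymp d^{-j(k)}$. Thus the $k$-th term of $\mathcal V(\lambda_0)$ is $O(F)$. The degrees $k\ge m$ contribute at most $1/(nN_m\lambda_0^2)$, which is $O(F)$ for a large fixed $m$. Hence $\mathcal V(\lambda_0)\lesssim F$.

By Lemma A.1, $F$ is bounded by a negative power of $d$. Since $\mathcal V$ is nonincreasing, the hypotheses on $\lambda$ in Proposition B.3 hold for all $\lambda\ge\lambda_0$. Take $B$ with $d^{-B}\le F$.

*The bias at $\lambda_0$.* For $k\in\mathcal I$ we have $\mu_k>2\lambda_0$. Moreover, $\mu_k^{s-2}h_k^2\lesssim F$ in each of the three cases:

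- For qualification $\tau$, $h_k\lesssim\lambda_0^\tau\mu_k^{1-\tau}$, which gives the bound $A_kr_k^{2\tau}=F$.
- For gradient flow, $h_k\le\mu_ke^{-\mu_k/(2\lambda_0)}\le\mu_kF$ if $C_0$ is large.
- For the cut-off, $h_k=0$.

For $k\notin\mathcal I$, the corresponding bias term in (6) is $O(\mu_k^s)=O(F)$, because $h_k+\delta\lesssim\lambda$.

*Conclusion.* For the shifted cut-off, take $\lambda=\lambda_0$ and $\theta=\nu/n$. Then $\delta=0$, and (6) is $O(\mathfrak M)$.

For the unshifted filters, take $\theta=0$ and $\lambda=\max\{\lambda_0,1/n\}$, so that $\delta\le1/n\le\lambda$. By Lemma 2.1,
$$\sup_{k\in D}\mu_k^s\min\{1,(n\mu_k)^{-2}\}\lesssim\mathfrak S.$$
If $\lambda=\lambda_0$, this bounds the contribution of $\delta$ to (6). If $\lambda=1/n$, it bounds all the bias terms, since $h_k+\delta\lesssim1/n$. In both cases the risk is $O(\mathfrak S+F)$. ∎

## Appendix C. Auxiliary lemmas

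*Proof of Lemma 2.1.* Let $\pi_d$ be the law of one coordinate of a uniform point on $\mathbb S^d$. By the classical Funk–Hecke and Rodrigues formulas, the degree-$k$ eigenvalue of a polynomial kernel $g(\langle x,x'\rangle)$ is
$$\prod_{l=0}^{k-1}(d+1+2l)^{-1}\int g^{(k)}\,d\pi_{d+2k}.$$
Applying this to monomials and summing gives
$$\mu_k=\sum_{i\ge0}a_{k+2i}\,b_{k,i},\qquad b_{k,i}=\frac{(k+2i)!}{2^i\,i!}\prod_{l=0}^{k+i-1}(d+1+2l)^{-1}.$$
In particular $\mu_k=0$ for $k\notin D$. With $j=k+2i$,
$$\frac{b_{k,i+1}}{b_{k,i}}=\frac{(j+1)(j+2)}{(j+1)(j+2)+d(j-k+2)-k(k-1)}\le1\qquad(d\ge k^2).$$
For $i_0=(j(k)-k)/2$, it follows that $a_{j(k)}b_{k,i_0}\le\mu_k\le b_{k,i_0}$, and $b_{k,i_0}\asymp d^{-e_k}$. The tail bounds follow from $\sum_k\mu_kN_k=1$ and the monotonicity of $N_k$. ∎

*Proof of Lemma 2.2.* The first pattern in (1) gives $e_{j-2}=j-1\notin J$. If only the second pattern holds at $j$, then $e_{j-4}=j-2\notin J$ and $j-1\in J$. In either case there is a level outside $J$ whose successor lies in $J$.

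Conversely, suppose $e_k\notin J$, and let $j=j(k)$, so that $j>k$. If $j=k+2$, the first pattern holds. If $j\ge k+4$, the second holds. ∎

The last lemma uses two published inequalities. First, every spherical harmonic $f$ of degree $k$ satisfies (Beckner, 1992)
$$\|f\|_{L^q}\le(q-1)^{k/2}\|f\|_{L^2}\qquad(q\ge2).\tag{9}$$
Second, let $S$ be a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $R$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives
$$\mathbb P(\|S\|\ge u)\le p\,2^{-u/R}\qquad\text{if }u\ge6\|\mathbb ES\|,\tag{10}$$
$$\mathbb P(\|S-I\|>1/2)\le2p\,e^{-1/(12R)}\qquad\text{if }\mathbb ES=I.\tag{11}$$

Estimates of the following kind appear in Ghorbani et al. (2021) and Mei et al. (2022). We prove the form needed here. An event holds *overwhelmingly* if its complement has probability $O(d^{-B})$ for every fixed $B$.

**Lemma C.1.** *Fix $\varepsilon>0$ and an integer $k\ge\gamma$. The following hold overwhelmingly.*

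*(i) The matrix $U_<=(U_l)_{l<\gamma}$ satisfies $\|U_<^\top U_<-I\|\le1/2$.*

*(ii) $\|H_k\|^2\le d^\varepsilon N_k/n$.*

*Proof.* (i) Apply (11) with $R=\sum_{l<\gamma}N_l/n\lesssim d^{\lceil\gamma\rceil-1-\gamma}$.

(ii) Let $\eta=\varepsilon/4$ and $Z=nU_kU_k^\top$. Since $N_k\gtrsim n$, inequality (10), applied to $nU_k^\top U_k$ with $R=N_k$, gives $\|Z\|\le d^\eta N_k$ overwhelmingly.

The harmonic $Z_k(x,\cdot)$ has squared norm $N_k$. By (9) with large $q$, Markov's inequality and a union bound, $\max_{i\ne l}Z_{il}^2\le d^\eta N_k$ overwhelmingly.

Let $P,P'$ be disjoint sets of sample indices. Condition on $(x_l)_{l\in P'}$, and suppose that $\|Z_{P'P'}\|\le d^\eta N_k$. The rows $z_i$ of $Z_{PP'}$ are then independent, with $\mathbb Ez_iz_i^\top=Z_{P'P'}$. Apply (10) to the matrices $z_iz_i^\top\mathbf 1\{\|z_i\|^2\le R\}$, with $R=d^\eta nN_k$ and $u=d^\eta R$. The truncation is inactive overwhelmingly, so
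$$\|Z_{PP'}\|^2\le d^{2\eta}nN_k$$
overwhelmingly, with a probability bound uniform in $P$ and $P'$.

Now bisect $\{1,\dots,n\}$ recursively. This writes $nH_k$, the off-diagonal part of $Z$, as a sum of $\lceil\log_2n\rceil$ block-diagonal matrices whose blocks have the form
$$\begin{pmatrix}0&Z_{PP'}\\Z_{P'P}&0\end{pmatrix}.$$
There are $n-1$ pairs $(P,P')$ in total. A union bound gives, overwhelmingly,
$$\|H_k\|^2\le\lceil\log_2n\rceil^2\,d^{2\eta}N_k/n\le d^\varepsilon N_k/n.\qquad∎$$
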